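# A Sharp Bootstrap Bound for the Algorithmic Convergence of Randomized Ensembles: The Convex Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bootstrap is inconsistent for non-differentiable functionals of an average. This obstructs its use for checking whether a randomized ensemble has converged under absolute, quantile, or worst-group loss. We show that convexity can replace differentiability, at the price of a universal multiplier. Let $\hat q$ be the ordinary bootstrap estimate of the $(1-\alpha)$-quantile of the gap between the risks of a size-$t$ ensemble and the infinite ensemble. With probability at least $1-3\alpha-o(1)$, the gap lies between $-\hat q$ and $(1+\sqrt2+o(1))\hat q$, up to an additive term of order $\mathrm{polylog}(t)/t$. This holds uniformly over bounded ensembles and convex Lipschitz losses, and it fails for every smaller multiplier. If $m$ members are resampled instead of $t$, the sharp multiplier is $(\sqrt{1+t/m}-1)^{-1}$, which equals one at $m=t/3$. The same multiplier justifies extrapolation to larger ensembles. The results extend to other convex functionals of a mean, including the largest of exponentially many coordinates and the largest eigenvalue.

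**Keywords:** random forests, bagging, bootstrap, convex functionals, non-regular inference.

## 1. Introduction

Bagging and random forests (Breiman, 1996, 2001) are Monte Carlo approximations to an infinite ensemble, and their users must decide how many members to train. Lopes, Wu and Lee (2019) proposed to make this decision by resampling the members of a single run. They proved that this works for squared loss, provided that the first-order term of the error is non-degenerate.

Many risks of interest are convex but not smooth, and for these the method can fail completely. We exhibit bagged regression trees for which its limiting coverage under absolute loss is arbitrarily close to zero. The purpose of this paper is to show that one multiplier repairs such failures, and to determine the smallest multiplier that does so.

### 1.1. Background and setup

**Randomized ensembles.** Given a training set $\mathcal D$, the members of the ensemble are functions $T_i(x)=\varphi(x;\mathcal D,\xi_i)$, where the $\xi_i$ are i.i.d. and independent of $\mathcal D$. Every probability and expectation below is conditional on $\mathcal D$, so the $T_i$ are i.i.d. The finite and infinite ensembles are
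$$\bar T_t=\frac1t\sum_{i=1}^tT_i\qquad\text{and}\qquad\vartheta=\mathbb E[T_1].$$

**Algorithmic convergence.** For a convex functional $\psi$, define
$$\mathrm{gap}_t=\psi(\bar T_t)-\psi(\vartheta).$$
The leading example is the risk under a convex loss $\ell$ and a test distribution $\nu$,
$$\psi(f)=\int\ell(f(x),y)\,d\nu(x,y).\tag{1.1}$$
Another is the maximum of such risks over many groups. One may also take $T_i$ to be the vector of variable importances of the $i$th tree, and $\psi$ to be the largest coordinate.

**The problem to be solved.** We seek a bound on $\mathrm{gap}_t$ that uses one run and only evaluates $\psi$ at resampled ensembles. It should remain valid wherever the kinks of $\psi$ lie relative to $\vartheta$, and however many there are. We also seek a bound on the gap of a larger ensemble that has not yet been trained.

### 1.2. Related work and contributions

The coverage error bound of Lopes, Wu and Lee (2019) grows like $\sigma^{-3}$, where $\sigma^2$ is the variance of the linearized squared error. Their rule for extrapolating to larger ensembles is heuristic. Lopes (2019) treats classification under a first-order model. Du, Patil, Roeder and Kuchibhotla (2023) extrapolate the squared risk by means of an identity specific to that loss.

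For a general functional of an asymptotically Gaussian statistic, the bootstrap is consistent only under differentiability (Dümbgen, 1993; Fang and Santos, 2019). Standard remedies resample a vanishing fraction of the observations (Bickel, Götze and van Zwet, 1997), or estimate a directional derivative. Convexity is known to give one-sided size control for the latter approach (Fang and Santos, 2019; Hong and Li, 2018). Those results assume a limit law for the underlying statistic, and they do not apply to the ordinary bootstrap. Other routes include the conservative modifications of Austern and Syrgkanis (2020) and the sequential linearization of Luedtke and van der Laan (2016).

In high dimensions, Chernozhukov, Chetverikov and Kato (2017) justify the bootstrap for maxima of *centered* averages. Deng (2020) shows that a slight inflation of the quantile weakens the requirements on dimension. The functional considered here is not centered, and its kinks lie at unknown distances from $\vartheta$.

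**Contributions.** Theorem 3.1 gives a non-asymptotic coverage guarantee for the rescaled bootstrap. It requires no smoothness, no lower bound on any variance, and no limit law. Theorem 3.2 shows that the multiplier is optimal, and that the additive term is optimal up to logarithms. Theorem 4.1 proves the validity of extrapolation. To our knowledge, it was not previously known that any universal multiplier makes the ordinary bootstrap valid in this generality.

The proof has two parts. First, convexity turns the bootstrap bound into a Monte Carlo test with nearly exchangeable replicates. We then use the construction of Besag and Clifford (1989), with the factor-two bound for averaged $p$-values of Rüschendorf (1982) and Meng (1994); see also Barber and Ramdas (2026). Second, we prove a one-sided, scale-free version of Lindeberg's replacement argument (see Chatterjee, 2006, for the usual version). In it, a small dilation absorbs all errors arising from the curvature of $\psi$.

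**Outline.** Section 2 describes the method, and Section 3 states the main results. Section 4 concerns cost and extrapolation. The appendices contain the remaining proofs.

## 2. Methodology

### 2.1. The rescaled bootstrap

Fix a resample size $m\le t$. The choice $m=t$ gives Algorithm 1 of Lopes, Wu and Lee (2019).

> **Algorithm 1.** For $b=1,\dots,B$:
> - Draw $m$ members with replacement from $T_1,\dots,T_t$, and let $\bar T_m^*$ be their average.
> - Record $z_b=\psi(\bar T^*_m)-\psi(\bar T_t)$.
>
> **Return** the empirical $(1-\alpha)$-quantile $\hat q$ of $z_1,\dots,z_B$.

Throughout, the $(1-\alpha)$-quantile of a distribution is the smallest point at which its distribution function is at least $1-\alpha$. Define
$$s=\sqrt{1+t/m},\qquad\rho=\frac1s,\qquad\kappa=\frac1{s-1}.\tag{2.1}$$
The proposed upper bound on $\mathrm{gap}_t$ is $\kappa\hat q$. Thus $\kappa=1+\sqrt2$ for $m=t$, and $\kappa=1$ for $m=t/3$.

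### 2.2. The source of the multiplier

In a Gaussian model, the bound needs no error terms.

**Proposition 2.1.** *Let $Z,Z'$ be i.i.d. centered Gaussian vectors in $\mathbb R^d$, and let $\psi:\mathbb R^d\to\mathbb R$ be convex. Let $q^*$ be the conditional $(1-\alpha)$-quantile, given $Z$, of $\psi(\vartheta+Z+\sqrt{t/m}\,Z')-\psi(\vartheta+Z)$. Then*
$$\mathbb P\big(\psi(\vartheta+Z)-\psi(\vartheta)\le\kappa q^*\big)\ge1-2\alpha.$$

*Proof.* Assume $\vartheta=0$ and $\psi(0)=0$, and put $\tilde Z=\rho(Z+\sqrt{t/m}\,Z')$. The pair $(Z,\tilde Z)$ has the law of
$$\big(\sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_1,\ \sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_2\big)$$
for independent copies $Z_0,Z_1,Z_2$ of $Z$. By Lemma C.1(i), with probability at least $1-2\alpha$ we have $\mathbb P(\psi(\tilde Z)\ge\psi(Z)\mid Z)>\alpha$. In that case, some realization of $\tilde Z$ satisfies both $\psi(\tilde Z)\ge\psi(Z)$ and $\psi(s\tilde Z)\le\psi(Z)+q^*$. By convexity,
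$$s\psi(Z)\le s\psi(\tilde Z)\le\psi(s\tilde Z)\le\psi(Z)+q^*.\qquad\square$$

## 3. Main results

**Notation.** Let $(\mathcal F,\|\cdot\|)$ be a separable Banach space, and let $\Phi$ be the standard normal distribution function. For $L>0$ and $H\ge0$, let $\mathcal C(L,H)$ be the class of convex $\psi:\mathcal F\to\mathbb R$ with the following property. For every $\beta>0$, there is a convex, $L$-Lipschitz, twice continuously differentiable $F$ such that
$$\psi\le F\le\psi+\frac{LH}{\beta},\qquad F''(f+g)[g,g]\le e^{\beta\|g\|}F''(f)[g,g]\quad\text{for all }f,g.\tag{3.1}$$
The second inequality is a form of the modified self-concordance condition of Bach (2010). It is imposed on the approximation $F$, and $\psi$ itself may be non-smooth.

**Proposition 3.1.**

1. *Every convex $L$-Lipschitz function on a $d$-dimensional normed space is in $\mathcal C(L,d)$.*
2. *Let $\mathcal F$ consist of bounded measurable functions, with the supremum norm. If each $\ell(\cdot,y)$ is convex and $L$-Lipschitz, and the risk (1.1) is finite, then it is in $\mathcal C(L,1)$.*
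3. *If $\psi_1,\dots,\psi_N\in\mathcal C(L,H)$, then $\max_j\psi_j\in\mathcal C(L,2H+12\log N)$. Affine $L$-Lipschitz functionals are in $\mathcal C(L,0)$.*
4. *On symmetric $d\times d$ matrices with the operator norm, the largest eigenvalue is in $\mathcal C(1,2\log d)$.*

**Assumptions.**

**A1.** The $T_i$ are i.i.d. elements of $\mathcal F$, and $\|T_1-\vartheta\|\le M$ almost surely.

**A2.** The functional $\psi$ belongs to $\mathcal C(L,H)$.

Bagged CART trees and random forests satisfy A1. Their predictions stay in the range of the training labels, and $\mathcal F$ can be taken to be the span of the possible trees. Absolute, pinball, hinge, Huber and logistic losses satisfy A2 with $H=1$, for any test distribution. Squared loss with bounded labels and predictions is also covered, since it agrees with a Huber loss wherever it is evaluated.

### 3.1. Validity

Put $\alpha_B=\alpha+\sqrt{\log(B)/B}$. For $a\in(0,1/2]$, define
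$$\pi_0(a)=\min\{2a,\ a+2\rho^{2/3}\},\qquad\pi(a)=\pi_0(a)+\Phi\big(\sqrt{t/m}\ \Phi^{-1}(a)\big),$$
so that $\pi(a)\le3a$.

**Theorem 3.1.** *There is an absolute constant $c_0$ with the following property. Suppose that A1 and A2 hold. Let $t\ge3$, $\varepsilon\in(0,1)$, $\varepsilon t\le m\le t$ and $\alpha_B\le1/2$, and define*
$$\eta=\frac{LM(1+H)}{t}\Big(\frac{c_0\log t}{\varepsilon}\Big)^{c_0}.$$
*Then*
$$\mathbb P\Big(-\hat q-\eta\ \le\ \mathrm{gap}_t\ \le\ (1+\varepsilon)\kappa\,\hat q+\eta\Big)\ \ge\ 1-\pi(\alpha_B)-\varepsilon-B^{-2}.\tag{3.2}$$
*If $\psi$ has a subgradient $g$ at $\vartheta$ with $\operatorname{var}(g(T_1))\ge t\eta^2$, then both occurrences of $\eta$ can be deleted from (3.2).*

**Remarks.** Taking $m=t$, $\varepsilon=1/\log t$ and $B\to\infty$ gives the statement in the abstract. Running the algorithm at level $\alpha/3$ restores the nominal coverage.

Alternatively, take $m=\lceil t/\log t\rceil$ with the same $\varepsilon$, and let $\alpha<1/2$. Then $\pi(\alpha_B)\to\alpha$, so the nominal level holds uniformly, while $\eta$ remains of order $\mathrm{polylog}(t)/t$. Also $\kappa\sim\sqrt{m/t}$, which is the usual $m$-out-of-$t$ scaling. Hence nothing is lost to first order in regular problems.

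The theorem applies to any bounded i.i.d. sample, and (3.2) is a confidence interval for $\psi(\vartheta)$. For the largest of $N$ means, the additive term is of order $\log(N)/t$ up to powers of $\log t$, whatever the ties and correlations among them. For the largest eigenvalue of a $d\times d$ mean matrix, the same is true with $\log d$, whatever the eigengaps.

The exponent $c_0$ produced by the proof is large, so $\eta$ describes a rate and is not intended for numerical use. We do not claim that $\pi$ is the best possible level. As in Lopes, Wu and Lee (2019), the error from estimating $\psi$ is excluded. If $\psi$ is a hold-out risk, the theorem bounds the gap in that risk.

### 3.2. Sharpness

**Theorem 3.2.** *Fix $\alpha,\varepsilon\in(0,1)$ and $\kappa'\ge0$.*

*(i) Let $r\in(0,1]$ and $m=\lceil rt\rceil$, and suppose that $\kappa'<(\sqrt{1+1/r}-1)^{-1}$. There are a training set, a test distribution, and an ensemble of bagged regression trees such that, under absolute loss,*
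$$\limsup_{t\to\infty}\ \mathbb P\big(\sqrt k\,\mathrm{gap}_{kt}\le\kappa'\hat q+\eta_t\big)\le\varepsilon$$
*for every fixed integer $k\ge1$, every sequence $\eta_t=o(t^{-1/2})$, and every choice of $B$.*

*(ii) There is $c=c(\kappa',\varepsilon)>0$ such that, for all integers $1\le H\le t$, some example satisfying A1 and A2 with $L=1$ and $M=2$ has*
$$\mathbb P\big(\mathrm{gap}_t\le\kappa'\hat q+cH/t\big)\le\varepsilon\qquad\text{for all }m\text{ and }B.$$

Part (i) with $k=1$ shows that $\kappa$ is the exact threshold for the multiplier. It holds for every $\alpha$, so a more extreme fixed quantile cannot take the place of the multiplier. In particular, one third is the largest fraction of the ensemble that can be resampled with a multiplier of $1+o(1)$.

## 4. Computation and speedups

### 4.1. Cost

Algorithm 1 requires no derivatives of $\psi$. If the predictions at $n_0$ evaluation points are stored, its cost for the risk (1.1) is $O(Bmn_0)$. Choosing $m=t/3$ therefore cuts the cost of the ordinary bootstrap by a factor of three.

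### 4.2. Extrapolation

Following the idea of Bickel and Yahav (1988), Lopes, Wu and Lee (2019) predict the gap at size $kt$ by dividing the bootstrap quantile at size $t$ by $\sqrt k$. Theorem 3.2(i) shows that this rule can fail for absolute loss. The next result shows how to correct it.

**Theorem 4.1.** *Under the conditions of Theorem 3.1, suppose that $t=(k-1)m$ for an integer $k\ge2$. Compute $\hat q$ from $T_1,\dots,T_t$ only. With probability at least $1-\pi(\alpha_B)-\alpha_B-\varepsilon-B^{-2}$, the event in (3.2) holds and*
$$\mathrm{gap}_{kt}\ \le\ \frac{(1+\varepsilon)\kappa\,\hat q+\eta}{\sqrt k}.$$

For the fourfold increase used in the experiments of that paper, the prescription is to resample one third of the trees and halve the resulting quantile.

---

# Supplementary Material

**Outline of proofs.** Appendix A proves Theorems 3.1 and 4.1, using the primary lemmas of Appendix B and the secondary lemmas of Appendix C. Appendix D proves Proposition 3.1 and Theorem 3.2. Appendix E states the background results.

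**Notation and conventions.** After translating and rescaling, assume that $\vartheta=0$, $\psi(0)=0$ and $L=M=1$. This leaves $H$ unchanged. Write $W_i$ for the centered members, and $W$ for a generic copy. Write $\bar W$ for the average of $W_1,\dots,W_t$, and $\bar W^*$ for a bootstrap average of size $m$. In the setting of Theorem 4.1, where $\rho=k^{-1/2}$, also put
$$\bar W^+=\frac\rho t\sum_{i=1}^{kt}W_i.$$

Let $\mathbb P^*$ denote probability given all the $W_i$, and put $a=\alpha_B$. Let $Q$ be the $(1-a)$-quantile of $\psi(\bar W^*)$ under $\mathbb P^*$, and put $q^*=Q-\psi(\bar W)$.

For a sufficiently small absolute constant $c_1>0$, define
$$\gamma=c_1\varepsilon^2,\qquad\Lambda=\frac{\log t}{\gamma},\qquad J=\lceil\gamma^{-3}\rceil,\qquad\delta=\Lambda^{-22},$$
$$\beta=t\Lambda^{-60},\qquad\eta_0=\frac{2H+9}{\beta}.$$
The letter $C$ denotes absolute constants that do not depend on $c_1$. We freely use that $\Lambda\ge1/\gamma$ exceeds any such constant, that $J+1\le\Lambda^4$, and that $s^2\le2/\varepsilon\le\Lambda$.

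Choose $c_0$ so that $\eta\ge5\Lambda^2\eta_0$. We may assume that $t>\Lambda^{50}$. Otherwise $\eta\ge\Lambda^{10}$, and the theorems are trivial, since every gap is at most 1 in absolute value and $|\hat q|\le2$.

For a continuous linear functional $g$, put $\sigma(g)=(\mathbb E[g(W)^2]/t)^{1/2}$. Define
$$\mathcal K=\big\{t^{-1/2}\,\mathbb E[\phi(W)W]\ :\ \mathbb E[\phi(W)^2]\le1\big\},\qquad\lambda=\sup_{y\in\mathcal K}\psi(\gamma y),$$
where $\phi$ ranges over real measurable functions. By the Cauchy–Schwarz inequality, $\mathcal K$ lies in the unit ball and $\sup_{y\in\mathcal K}g(y)=\sigma(g)$. In particular, $0\le\lambda\le1$.

By Proposition 3.1(3), the functional $\psi_+=\max\{\psi,0\}$ is in $\mathcal C(1,2H+9)$. Let $F$ be its approximation in (3.1) for the above $\beta$, so that $\psi_+\le F\le\psi_++\eta_0$. With $A=\Lambda^2$ and $\tau=\gamma\lambda+\eta_0$, define
$$G(x)=\tau+\int_1^{1+\gamma}A\,\theta^{-A-1}F(\theta x)\,d\theta.$$
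Averaging over dilations controls the gradient of $\log G$ (Lemma B.1). This is what removes the need for a non-degeneracy assumption.

## Appendix A. High-level proof of Theorems 3.1 and 4.1

By Lemma B.2 and Proposition A.1 below, with probability at least $1-\pi(a)-C\sqrt\gamma$ we have
$$Q+2\eta_0\ge\lambda\qquad\text{and}\qquad\mathbb P^*\big(G(\bar W)\le e^{4\gamma}G(\rho\bar W^*)\big)>a.\tag{A.1}$$
Suppose that (A.1) holds. Since $\mathbb P^*(\psi(\bar W^*)\le Q)\ge1-a$, some realization $w$ of $\bar W^*$ satisfies both $\psi(w)\le Q$ and $G(\bar W)\le e^{4\gamma}G(\rho w)$. As $(1+\gamma)\rho\le1$, convexity gives
$$\psi_+((1+\gamma)\rho w)\le(1+\gamma)\rho\,\psi_+(w)\le(1+\gamma)\rho\,(Q+2\eta_0).$$
Using Lemma B.1(ii), and then $\rho\ge\varepsilon/2$, we obtain
$$\begin{aligned}\psi(\bar W)&\le e^{4\gamma}\big\{((1+\gamma)\rho+\gamma)(Q+2\eta_0)+2\eta_0\big\}\\&\le\rho(1+\varepsilon/12)(Q+2\eta_0)+3\eta_0.\end{aligned}$$

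Put $\kappa_\varepsilon=(1+\varepsilon)\kappa\le5$ and $\rho_\varepsilon=\kappa_\varepsilon/(1+\kappa_\varepsilon)$. Since $\rho=\kappa/(1+\kappa)$, we have
$$\rho_\varepsilon/\rho=1+\varepsilon/(1+\kappa_\varepsilon)\ge1+\varepsilon/6.$$
Also $\rho\varepsilon/12\ge\gamma$. The first inequality in (A.1) therefore yields
$$\psi(\bar W)\le\rho_\varepsilon Q+\eta_1,\qquad\text{where }\eta_1=(5\eta_0-\gamma\lambda)_+.\tag{A.2}$$
Substituting $Q=q^*+\psi(\bar W)$ into (A.1) and (A.2) gives
$$-q^*-\eta_1\le\psi(\bar W)\le\kappa_\varepsilon q^*+(1+\kappa_\varepsilon)\eta_1.\tag{A.3}$$

Next, $\mathbb P^*(z_1<q^*)\le1-a$. If $\hat q<q^*$, then a fraction at least $1-\alpha$ of the $z_b$ lie below $q^*$. By Hoeffding's inequality, this has probability at most $B^{-2}$. Outside that event, (A.3) holds with $\hat q$ in place of $q^*$. Since $6\eta_1\le\eta$ and $C\sqrt\gamma\le\varepsilon$, this proves (3.2).

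If $g$ is a subgradient at $0$ with $\sigma(g)\ge\eta$, then $\psi\ge g$ implies $\gamma\lambda\ge\gamma^2\eta\ge5\eta_0$. Hence $\eta_1=0$, which proves the last assertion of Theorem 3.1.

For Theorem 4.1, Proposition A.1 shows that (A.1) also holds with $\bar W^+$ in place of $\bar W$, outside a further event of probability at most $a+C\gamma$. The derivation of (A.2) then gives $\psi(\bar W^+)\le\rho_\varepsilon Q+\eta_1$. By (A.3), $Q\le(1+\kappa_\varepsilon)(q^*+\eta_1)$. Consequently,
$$\mathrm{gap}_{kt}=\psi(\rho\bar W^+)\le\rho\,\psi(\bar W^+)\le\rho\big(\kappa_\varepsilon q^*+(1+\kappa_\varepsilon)\eta_1\big).$$
Replacing $q^*$ by $\hat q$ as before completes the proof. $\square$

**Proposition A.1.** *The event $\{\mathbb P^*(G(\bar W)\le e^{4\gamma}G(\rho\bar W^*))\le a\}$ has probability at most $\pi_0(a)+C\gamma$. In the setting of Theorem 4.1, the same event with $\bar W^+$ in place of $\bar W$ has probability at most $a+C\gamma$.*

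*Proof.* Let $\omega_1,\dots,\omega_J$ be independent standard logistic variables. For $y\in\mathbb R^{J+1}$ and $x_0,\dots,x_J\in\mathcal F$, define
$$h(y)=\mathbb P\Big(\#\{1\le j\le J:\ y_0-y_j+\gamma^2\omega_j\le2\gamma\}\le(a+\gamma)J\Big),$$
$$\Psi(x_0,\dots,x_J)=h\big(\log G(x_0),\dots,\log G(x_J)\big).$$
We will use the bounds
$$\mathbb P\big(\max_j|\gamma^2\omega_j|>\gamma\big)\le2Je^{-1/\gamma}\le\gamma,\qquad e^{-2J\gamma^2}\le\gamma.\tag{A.4}$$

*Step 1: reduction to $\Psi$.* Let $\mathcal E$ be the first event in the statement. Let $\bar W_1^*,\dots,\bar W_J^*$ be conditionally independent bootstrap averages. Take $n$ and $c_i^j$ from Lemma C.3, and put
$$S_0=\frac1t\sum_{i\le n}W_i,\qquad S_j=\frac1t\sum_{i\le n}c_i^jW_i\quad(1\le j\le J).$$
With probability at least $1-\gamma$, the norms $\|S_0-\bar W\|$ and $\|S_j-\rho\bar W_j^*\|$ are all at most $\Lambda^{50}/t$. Since $\log G$ is $(2/\tau)$-Lipschitz, the corresponding values of $\log G$ then differ by at most $\gamma/2$.

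On $\mathcal E$, Hoeffding's inequality shows that, with conditional probability at least $1-\gamma$, at most $(a+\gamma)J$ indices satisfy $G(\bar W)\le e^{4\gamma}G(\rho\bar W_j^*)$. When both of these events occur, at most $(a+\gamma)J$ indices satisfy $\log G(S_0)-\log G(S_j)\le3\gamma$. By (A.4), this implies $\Psi(S_0,\dots,S_J)\ge1-\gamma$. Therefore
$$\mathbb P(\mathcal E)\le\mathbb E\,\Psi(S_0,\dots,S_J)+C\gamma.$$

*Step 2: replacement by random signs.* Call $\chi'$ a $\rho$-copy of $\chi\in\{-1,1\}^n$ if it is obtained by multiplying the entries of $\chi$ by independent signs of mean $\rho$. Let $\chi^0$ be uniform, and let $\chi^1,\dots,\chi^J$ be conditionally independent $\rho$-copies of $\chi^0$. For distinct $j,j'\ge1$, we have $\mathbb E[\chi_i^0\chi_i^j]=\rho$ and $\mathbb E[\chi_i^j\chi_i^{j'}]=\rho^2$.

Put $U_j=t^{-1}\sum_{i\le n}\chi_i^jW_i'$, where the $W_i'$ are new independent copies of $W$. Lemma C.3 verifies the hypotheses of Lemma B.3, which gives
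$$\mathbb E\,\Psi(S_0,\dots,S_J)\le\mathbb E\,\Psi\big((1+5\delta)U_0,(1-5\delta)U_1,\dots,(1-5\delta)U_J\big)+\gamma.$$
By Lemma B.1(iii), if $G(U_j)\ge G(U_0)$, then
$$\log G((1+5\delta)U_0)-\log G((1-5\delta)U_j)\le A\log\frac{1+5\delta}{1-5\delta}\le\gamma.$$
Let $N=\#\{1\le j\le J:G(U_j)\ge G(U_0)\}$. A second use of (A.4) gives
$$\mathbb P(\mathcal E)\le\mathbb P\big(N\le(a+\gamma)J\big)+C\gamma.\tag{A.5}$$

*Step 3: exchangeability.* Given $\chi^0$ and the $W_i'$, the count $N$ is binomial with some success probability $p$. By Hoeffding's inequality, the probability on the right of (A.5) is at most $\mathbb P(p\le a+2\gamma)+\gamma$. Lemma C.1(ii), applied conditionally on the $W_i'$, bounds this by $\pi_0(a)+C\gamma$.

*Step 4: the larger ensemble.* Put $W_{il}=W_{i+(l-1)t}$, and replace $S_0$ by
$$S_0=\frac\rho t\sum_{i\le n}\sum_{l=1}^kW_{il}.$$
Then $\|S_0-\bar W^+\|\le\sqrt k\,(t-n)/t\le\Lambda^{50}/t$, so Step 1 is unchanged. In Lemma B.3, the target second moments are now $1$ on the diagonal and $\rho^2$ everywhere off it. They are matched by taking $\chi^0,\dots,\chi^J$ to be conditionally independent $\rho$-copies of one uniform sign vector. Thus (A.5) holds for the second event in the statement, and $U_0,\dots,U_J$ are exchangeable. Hence
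$$\mathbb P\big(N\le(a+\gamma)J\big)\le\frac{(a+\gamma)J+1}{J+1}\le a+2\gamma.\qquad\square$$

## Appendix B. Primary lemmas

**Lemma B.1.** *(i) The function $G$ is convex, twice continuously differentiable, $2$-Lipschitz, and at least $\tau$. It satisfies the second inequality of (3.1) with $2\beta$ in place of $\beta$.*

*Moreover, the following hold whenever $\|x\|\le\Lambda^2$.*

*(ii) $\psi_+(x)\le G(x)\le\psi_+((1+\gamma)x)+\gamma\lambda+2\eta_0$.*

*(iii) $G'(x)[x]\le AG(x)$. Consequently, $G(x)\le\theta^{-A}G(\theta x)$ for $0<\theta\le1$.*

*(iv) $\sigma(G'(x))\le\Lambda^4G(x)$.*

*Proof.* The weight in the definition of $G$ is supported in $[1,2]$ and has mass $1-\iota$, where
$$\iota=(1+\gamma)^{-A}\le t^{-\Lambda/2}\le\frac1{t\Lambda^4}.$$
Part (i) is therefore inherited from $F$.

The function $\psi_+$ is convex, non-negative and zero at the origin, so it is non-decreasing along rays. This gives the upper bound in (ii). It also gives $G(x)\ge\tau+(1-\iota)\psi_+(x)$, and the lower bound follows from $\iota\psi_+(x)\le\iota\Lambda^2\le\tau$.

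Integration by parts gives
$$\begin{aligned}G'(x)[x]&=\int_1^{1+\gamma}A\theta^{-A}\frac{d}{d\theta}F(\theta x)\,d\theta\\&=A\big\{\iota F((1+\gamma)x)-F(x)+G(x)-\tau\big\}.\end{aligned}$$
Here $F(x)\ge0$ and $\iota F((1+\gamma)x)\le\iota(2\Lambda^2+\eta_0)\le\tau$. This proves the first claim of (iii). The second follows by integrating $\frac d{d\theta}\log G(\theta x)\le A/\theta$.

For $y\in\mathcal K$, part (ii) gives $G(\gamma y/2)\le2\lambda+2\eta_0\le2\tau/\gamma$. By convexity and (iii),
$$\tfrac\gamma2\,G'(x)[y]\le G(\gamma y/2)-G(x)+G'(x)[x]\le(2/\gamma+A)\,G(x).$$
Taking the supremum over $y$ proves (iv). $\square$

**Lemma B.2.** *With $c=\sqrt{t/m}$,*
$$\mathbb P(Q<\lambda-2\eta_0)\le\Phi(c\,\Phi^{-1}(a))+C\sqrt\gamma.$$

*Proof.* Choose $y\in\mathcal K$ with $\psi(\gamma y)\ge\lambda-\eta_0$. Let $g$ be a subgradient of $\psi$ at $\gamma y$, and put $\sigma=\sigma(g)$. Then $|g(W)|\le1$, and for all $x$,
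$$\psi(x)\ge\lambda-\eta_0-\gamma\sigma+g(x).$$
Hence $Q\ge\lambda-2\eta_0$ whenever
$$\mathbb P^*\big(g(\bar W^*)\ge\gamma\sigma-\eta_0\big)>a.\tag{B.1}$$

Suppose first that $t\sigma\le\Lambda^5$. Then $\gamma\sigma-\eta_0\le-\eta_0/2$ and $\mathbb E[g(\bar W^*)^2]\le s^2\sigma^2\le\Lambda^{11}/t^2$. Since $a\le1/2$, the inequalities of Markov and Chebyshev show that (B.1) fails with probability at most $8\Lambda^{11}/(t\eta_0)^2\le\gamma$.

Now suppose that $t\sigma>\Lambda^5$. Put $v^2=t\sigma^2$, and let $\hat v^2$ be the empirical variance of $g(W_1),\dots,g(W_t)$. Since $\mathbb E[g(W)^4]\le v^2$,
$$\mathbb E\,|\hat v^2/v^2-1|\le\frac1{t\sigma}+\frac1t\le2\Lambda^{-5}.$$
So $|\hat v^2/v^2-1|\le\gamma$ with probability at least $1-\gamma$. On this event, the conditional Berry–Esseen error for $g(\bar W^*)$ is at most $C/(\hat v\sqrt m)\le Cc/(t\sigma)\le\gamma$. With $Z=g(\bar W)/\sigma$, it follows that
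$$\mathbb P^*\big(g(\bar W^*)\ge\gamma\sigma\big)\ge\Phi\Big(\frac v{\hat v}\cdot\frac{Z-\gamma}c\Big)-\gamma\ge\Phi(Z/c)-C\gamma.$$
The last step uses $\sup_z|\Phi(\theta z)-\Phi(z)|\le C|\theta-1|$ for $\theta\in[1/2,2]$.

Failure of (B.1) therefore forces $Z\le c\,\Phi^{-1}(a+C\gamma)$. The Berry–Esseen error for $Z$ is at most $C/(t\sigma)\le\gamma$. Finally, $u\mapsto\Phi(c\,\Phi^{-1}(u))$ is $c$-Lipschitz because $c\ge1$, and $c\gamma\le\sqrt\gamma$. $\square$

**Lemma B.3 (Comparison up to dilation).** *Let $n\le t$. For $i\le n$, let $(\chi_i^0,\dots,\chi_i^J)$ be i.i.d. vectors of signs, with $\Sigma_{jj'}=\mathbb E[\chi_i^j\chi_i^{j'}]$. Let $W_{il}$ and $W_i'$ be independent copies of $W$, with $l$ in a finite set. Let $(\mathcal A_i)$ be a filtration, and assume that the signs, the copies and the filtration are mutually independent. Suppose that the coefficients $a_{il}^j$ are $\mathcal A_i$-measurable, and that almost surely*
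$$\sum_l|a_{il}^j|\le\Lambda^2,\qquad\Big|\sum_l\mathbb E[a_{il}^ja_{il}^{j'}\mid\mathcal A_{i-1}]-\Sigma_{jj'}\Big|\le\delta$$
*for all $i,j,j'$. Define*
$$S_j=\frac1t\sum_{i,l}a_{il}^jW_{il},\qquad U_j=\frac1t\sum_i\chi_i^jW_i'.$$
*Put $d_0=1+5\delta$, and $d_j=1-5\delta$ for $j\ge1$. Then*
$$\mathbb E\,\Psi(S_0,\dots,S_J)\le\mathbb E\,\Psi(d_0U_0,\dots,d_JU_J)+\gamma.$$

*Proof.* Call $t^{-1}\sum_la_{il}^jW_{il}$ the *original* increment and $t^{-1}d_j\chi_i^jW_i'$ the *replacement* increment at index $i$.

Fix $i$. Let $x_j$ be the sum of the original increments before $i$ and the replacement increments after $i$, so that $\|x_j\|\le\Lambda^2$. Let $\mathbb E_i$ denote expectation given all these increments and $\mathcal A_{i-1}$. Let $\zeta=(\zeta^0,\dots,\zeta^J)$ be either type of increment at index $i$. By telescoping, it suffices to show that $\mathbb E_i\Psi(x+\zeta)$ for the original type exceeds its value for the replacement type by at most $\gamma/t$.

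*Expansion.* Put
$$g_j=\frac{G'(x_j)}{G(x_j)},\qquad v_j=g_j(\zeta^j),\qquad w_j=\frac{G''(x_j)[\zeta^j,\zeta^j]}{2G(x_j)}\ge0.$$
Define $r_j$ by $G(x_j+\zeta^j)=G(x_j)(1+v_j+r_j)$. We have $\|\zeta^j\|\le\Lambda^2/t$ and $\tau\ge9\Lambda^{60}/t$, so Lemma B.1(i) shows that $|v_j|$ and $|v_j+r_j|$ are at most $\Lambda^{-58}$. By the integral form of Taylor's remainder, it also shows that $r_j$ is within a factor $\exp(\pm2\Lambda^{-58})$ of $w_j$.

Let $\Gamma$ be the function of Lemma C.2 with $y_j=\log G(x_j)$, so that $\Psi(x+\zeta)=\Gamma(v+r)$. Write $\Gamma_j$ and $\Gamma_{jj'}$ for its partial derivatives at $0$. Apply Taylor's theorem to $\Gamma(v)$, and the mean value theorem to $\Gamma(v+r)-\Gamma(v)$. By Lemma C.2,
$$\Psi(x+\zeta)=\Gamma(0)+\sum_j\Gamma_jv_j+\frac12\sum_{j,j'}\Gamma_{jj'}v_jv_{j'}+\sum_j\Gamma_jw_j(1+\theta_j)+R,\tag{B.2}$$
where $|\theta_j|\le\delta$ and $|R|\le\Lambda^{18}\max_j|v_j|^3\le\Lambda^{-40}\sum_jv_j^2$.

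*Terms involving the gradient.* For both types, $\mathbb E_i[v_j]=0$ and
$$\mathbb E_i[v_jv_{j'}]=t^{-2}\,\tilde\Sigma_{jj'}\,\mathbb E_i[g_j(W)g_{j'}(W)].$$
Here $\tilde\Sigma_{jj'}$ is within $\delta$ of $\Sigma_{jj'}$ for the original type, and equals $d_jd_{j'}\Sigma_{jj'}$ for the replacement type. These two values differ by at most $12\delta$.

Lemma B.1(iv) gives $|\mathbb E_i[g_j(W)g_{j'}(W)]|\le t\Lambda^8$. The expectations of the double sum in (B.2) therefore differ by at most
$$\tfrac12\cdot\Lambda^{12}\cdot12\delta\cdot\Lambda^8/t=6\Lambda^{-2}/t.$$
Likewise, $\mathbb E_i|R|\le2\Lambda^{-28}/t$ for each type.

*Terms involving the curvature.* Put
$$b_j=\frac{\mathbb E_i\,G''(x_j)[W,W]}{2t^2G(x_j)}\ge0,$$
so that $\mathbb E_i[w_j]=\tilde\Sigma_{jj}b_j$. Recall that $\Sigma_{jj}=1$ and $w_j\ge0$. Hence $\mathbb E_i[w_j(1+\theta_j)]$ lies in
$$b_j\big[(1-\delta)^2,(1+\delta)^2\big]\qquad\text{or}\qquad b_jd_j^2\big[1-\delta,1+\delta\big],$$
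for the original and replacement types respectively.

For $j=0$, the first interval lies below the second, and $\Gamma_0\ge0$. For $j\ge1$, the first interval lies above the second, and $\Gamma_j\le0$. Thus the last sum in (B.2) has no larger expectation for the original type than for the replacement type, however large the $b_j$ may be.

The total excess is at most $(6\Lambda^{-2}+4\Lambda^{-28})/t\le\gamma/t$. $\square$

## Appendix C. Secondary lemmas

**Lemma C.1.** *For random elements $\chi,\chi'$ and a real measurable function $f$, put $p=\mathbb P(f(\chi')\ge f(\chi)\mid\chi)$. Let $u\in(0,1)$.*

*(i) If $\chi$ and $\chi'$ are conditionally i.i.d. given some third variable, then $\mathbb P(p\le u)\le2u$.*

*(ii) If $\chi$ is uniform on $\{-1,1\}^n$ and $\chi'$ is a $\rho$-copy of $\chi$, then $\mathbb P(p\le u)\le\min\{2u,u+2\rho^{2/3}\}$.*

*Proof.* (i) Let $\chi''$ be the third variable, and put $\tilde p=\mathbb P(f(\chi')\ge f(\chi)\mid\chi,\chi'')$. The conditional i.i.d. property gives $\mathbb P(\tilde p\le v)\le v$ for all $v\ge0$. Since $p=\mathbb E[\tilde p\mid\chi]$, Jensen's inequality gives
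$$u\,\mathbb P(p\le u)\le\mathbb E(2u-p)_+\le\mathbb E(2u-\tilde p)_+\le2u^2.$$

(ii) The pair can be realized as two conditionally independent $\sqrt\rho$-copies of a uniform vector, so (i) applies.

For the other bound, we may assume that $u'=u+\rho^{2/3}<1$. Choose $z$ with $\mathbb P(f(\chi)>z)\le u'\le\mathbb P(f(\chi)\ge z)$. If $f(\chi)\le z$, then
$$p\ge p':=\mathbb P(f(\chi')\ge z\mid\chi).$$
The mean of $p'$ is at least $u'$. Its Fourier–Walsh coefficients of degree $j$ are those of $1\{f\ge z\}$ multiplied by $\rho^j$, so its variance is at most $\rho^2/4$. Chebyshev's inequality gives $\mathbb P(p\le u)\le u'+\rho^{2/3}/4$. $\square$

**Lemma C.2.** *Fix $y\in\mathbb R^{J+1}$. For $|u|_\infty\le1/2$, let*
$$\Gamma(u)=h\big(y_0+\log(1+u_0),\dots,y_J+\log(1+u_J)\big).$$
*Then $\partial_0\Gamma\ge0$, and $\partial_j\Gamma\le0$ for $j\ge1$. Each $\partial_j\Gamma(u)$ is within a factor $\exp(\pm\Lambda^6|u|_\infty)$ of $\partial_j\Gamma(0)$. For $r=2,3$, the absolute values of the partial derivatives of order $r$ sum to at most $\Lambda^{6r}$.*

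*Proof.* Write $h(y)=h_0(z)$ with $z_j=y_0-y_j$. Then $h_0(z)$ is the probability that $z+\gamma^2\omega$ lies in a fixed increasing subset of $\mathbb R^J$. The logistic density $k_0$ satisfies $|(\log k_0)'|\le1$ and $|k_0^{(r)}|\le Ck_0$ for $r\le3$. Hence each partial derivative of $h_0$ of order $r\le3$ is at most $C\gamma^{-2r}$ in absolute value.

Furthermore,
$$\partial_jh_0(z)=\gamma^{-2}k_0\Big(\frac{2\gamma-z_j}{\gamma^2}\Big)\,\mathbb P\Big(\#\{j'\ne j:z_{j'}+\gamma^2\omega_{j'}\le2\gamma\}=\lfloor(a+\gamma)J\rfloor\Big).$$
This is non-negative. By the bound on $(\log k_0)'$, it changes by a factor of at most $\exp(|z-z'|_1/\gamma^2)$ when $z$ is replaced by $z'$.

By the chain rule,
$$\partial_0\Gamma=\frac{\sum_j\partial_jh_0}{1+u_0},\qquad\partial_j\Gamma=-\frac{\partial_jh_0}{1+u_j}\quad(j\ge1).$$
Passing from $0$ to $u$ moves the argument of $h_0$ by at most $4J|u|_\infty$ in $\ell_1$ norm. The first derivatives therefore change by a factor of at most $\exp((4J\gamma^{-2}+2)|u|_\infty)$. Further differentiation bounds the sum of the derivatives of order $r$ by $C(J\gamma^{-2})^r$. Since $J\gamma^{-2}\le2\Lambda^5$, all the claims follow. $\square$

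**Lemma C.3.** *Let $n=t-\lceil\Lambda^{49}\rceil$, and let $\bar W_1^*,\dots,\bar W_J^*$ be conditionally independent bootstrap averages. There are a filtration $(\mathcal A_i)$, independent of all the $W_i$, and $\mathcal A_i$-measurable variables $c_i^j$ for $i\le n$ and $1\le j\le J$, such that $|c_i^j|\le\Lambda^2$ and*
$$\big|\mathbb E[c_i^j\mid\mathcal A_{i-1}]-\rho\big|\le\delta,$$
$$\big|\mathbb E[c_i^jc_i^{j'}\mid\mathcal A_{i-1}]-\rho^2-(1-\rho^2)1\{j=j'\}\big|\le\delta.$$
*Moreover, with probability at least $1-\gamma$,*
$$\max_j\Big\|\rho\bar W_j^*-\frac1t\sum_{i\le n}c_i^jW_i\Big\|\le\frac{\Lambda^{50}}t.$$

*Proof.* Let $N_i^j$ be the number of times that index $i$ is drawn in the $j$th resample. Put
$$n_i=t-i+1,\qquad R_i^j=\sum_{i'\ge i}N_{i'}^j,\qquad\mu_i^j=\frac{tR_i^j}{mn_i}.$$
Given the counts at earlier indices, the $N_i^j$ are independent over $j$, with laws $\mathrm{Binomial}(R_i^j,1/n_i)$. Call $i$ *regular* if $|\mu_i^j-1|\le\Lambda^{-23}$ for all $j$. Regularity is determined by the earlier counts.

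If $i$ is regular, put $c_i^j=\rho(t/m)\min\{N_i^j,\Lambda\}$. Otherwise, let the $c_i^j$ be new independent signs of mean $\rho$, for which the moment conditions hold exactly. Let $\mathcal A_i$ be generated by the counts and these signs up to index $i$.

At a regular index, the untruncated variable $\rho(t/m)N_i^j$ has conditional mean $\rho\mu_i^j$ and conditional second moment
$$\rho^2\big\{(\mu_i^j)^2+(t/m)\,\mu_i^j\,(1-1/n_i)\big\}.$$
Since $\rho^2(1+t/m)=1$, the required moments hold to within $C\Lambda^{-23}$ before truncation. The conditional mean of $N_i^j$ is at most 2, so $\mathbb E[\exp(N_i^j)\mid\mathcal A_{i-1}]\le e^4$. Truncation therefore changes these moments by at most $C\Lambda^4e^{-\Lambda}$. The total error is at most $\delta$.

Unconditionally, $R_i^j$ is binomial with mean at least $\Lambda^{48}$ for $i\le n+1$, and $N_i^j$ is binomial with mean at most 1. Consider the event that every $i\le n+1$ is regular and that no truncation occurs. By Chernoff's bound and $e^{-\Lambda}=t^{-1/\gamma}$, its complement has probability at most
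$$Jt\big(2e^{-\Lambda^2/3}+e^{2-\Lambda}\big)\le\gamma.$$
On this event, the norm in the statement is at most $R_{n+1}^j/m\le2(t-n)/t\le\Lambda^{50}/t$. $\square$

## Appendix D. Examples and sharpness

**Proof of Proposition 3.1.**

(1) Let $F=\psi*k_\beta$, where $k_\beta$ is the probability density proportional to $e^{-\beta\|x\|}$. This density is symmetric, and its mean norm is $d/\beta$. Hence $\psi\le F\le\psi+Ld/\beta$, and $F$ is convex and $L$-Lipschitz.

The Hessian of $F$ is continuous, being a convolution of the bounded gradient of $\psi$ with the integrable gradient of $k_\beta$. Moreover, $F''(\cdot)[g,g]$ is the convolution of $k_\beta$ with the non-negative measure $\partial_g^2\psi$. So (3.1) follows from $k_\beta(x+g)\le e^{\beta\|g\|}k_\beta(x)$.

(2) Apply the construction in (1), with $d=1$, to each $\ell(\cdot,y)$, and integrate with respect to $\nu$. The smoothed losses have uniformly bounded and uniformly Lipschitz second derivatives. The resulting functional is therefore twice continuously differentiable in the supremum norm. The inequalities (3.1) hold pointwise and are preserved by integration.

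(3) For a unit vector $g$, put $\phi(u)=F(f+ug)$. By Grönwall's inequality, the second condition in (3.1) is equivalent to requiring, for all such $f$ and $g$, that $\phi''$ be locally Lipschitz with $|\phi'''|\le\beta\phi''$ almost everywhere.

Let $F_j$ approximate $\psi_j$ with parameter $\beta/2$. Put $b=\beta/(12L)$ and $F=b^{-1}\log\sum_je^{bF_j}$. Then $F$ is convex and $L$-Lipschitz, and it exceeds $\max_j\psi_j$ by an amount between $0$ and $L(2H+12\log N)/\beta$.

Along a line, let $p_j$ be the probability weights proportional to $e^{b\phi_j}$. Put $e_j=\phi_j'-\phi'$, so that $|e_j|\le2L$. Differentiation gives
$$\phi''=\sum_jp_j(\phi_j''+be_j^2),\qquad\phi'''=\sum_jp_j(\phi_j'''+3be_j\phi_j''+b^2e_j^3).$$
Hence $|\phi'''|\le(\beta/2+6Lb)\phi''=\beta\phi''$. For affine $\psi$, take $F=\psi$.

(4) Put $b=\beta/2$ and $F(f)=b^{-1}\log\operatorname{tr}e^{bf}$. This smooth function exceeds the largest eigenvalue by an amount between $0$ and $2\log(d)/\beta$. For $\|g\|=1$, Lemma E.2 gives $\phi(u)=b^{-1}\log\int e^{buv}\,d\mu(v)$ for a non-negative measure $\mu$ on $[-1,1]$. Thus $\phi'$, $\phi''/b$ and $\phi'''/b^2$ are the mean, variance and third central moment of a law on $[-1,1]$. It follows that $|\phi'|\le1$, $\phi''\ge0$ and $|\phi'''|\le\beta\phi''$. $\square$

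**Proof of Theorem 3.2.**

(i) Let $\mathcal D=\{1,\dots,d\}\times\{-1,0,1\}$, and let $\nu$ be uniform on $\mathcal D$. Each tree is fitted to a bootstrap sample of $\mathcal D$ and has the leaves $\{1\},\dots,\{d\}$. It predicts the mean in-bag label in each leaf, and $0$ in an empty leaf.

The law of $T_1\in[-1,1]^d$ is invariant under permutations and sign changes of the coordinates. So $\vartheta=0$, and the covariance matrix is $v^2I$ for some $v>0$. For $f\in[-1,1]^d$, the absolute risk satisfies
$$\psi(f)-\psi(0)=\frac1{3d}\sum_{x=1}^d|f(x)|.$$

Let $V_d$ be the average of the absolute values of $d$ independent standard normal variables. Put $\mu=\mathbb E[V_d]=\sqrt{2/\pi}$, $s_0=\sqrt{1+1/r}$ and $b_t=3\sqrt t/v$. By the central limit theorem and Lemma E.3,
$$b_t\sqrt k\,\mathrm{gap}_{kt}\Rightarrow V_d\quad\text{for every }k,\qquad b_t\big(\psi(\bar T_m^*)-\psi(0)\big)\Rightarrow s_0V_d.$$

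Since $\kappa'(s_0-1)<1$, we can choose $u>0$, independently of $d$, such that $z=(s_0-1)\mu+2u$ satisfies $\kappa'z<\mu-2u$. By Chebyshev's inequality,
$$\mathbb P(|V_d-\mu|\ge u/s_0)\le p_d:=\frac{s_0^2}{u^2d}.$$
Hence $\limsup_t\mathbb P(b_tz_1>z)\le2p_d$. If $b_t\hat q>z$, then more than $\alpha B$ of the bootstrap samples exceed $z/b_t$. Markov's inequality therefore gives $\limsup_t\mathbb P(b_t\hat q>z)\le2p_d/\alpha$.

Also, $\limsup_t\mathbb P(b_t\sqrt k\,\mathrm{gap}_{kt}\le\mu-u)\le p_d$, and $b_t\eta_t\to0$. The limit superior in the statement is thus at most $(1+2/\alpha)p_d$, which is below $\varepsilon$ for large $d$.

(ii) Equip $\mathbb R^H$ with the $\ell_1$ norm, and put $u=\varepsilon/(2+2\kappa')$. Let $T_1$ equal each standard basis vector with probability $u/t$, and equal $0$ otherwise. Define
$$\psi(f)=\sum_{j=1}^H(u/t-f_j)_+.$$
Then A1 holds with $M=2$, Proposition 3.1(1) gives $\psi\in\mathcal C(1,H)$, and $\psi(\vartheta)=0$.

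Let $N$ be the number of non-zero members among $T_1,\dots,T_t$, so that $\mathbb E[N]=uH$. We have $\psi(\bar T_t)\ge u(H-N)/t$ and $\psi(\bar T_m^*)\le uH/t$. Hence $\hat q\le uN/t$, and
$$\mathrm{gap}_t-\kappa'\hat q\ge\frac ut\big(H-(1+\kappa')N\big).$$
By Markov's inequality, the right side exceeds $uH/(2t)$ with probability at least $1-\varepsilon$. $\square$

## Appendix E. Background results

**Lemma E.1 (Hoeffding, Chernoff, Berry–Esseen).** *Let $N\sim\mathrm{Binomial}(n,p)$. For $u>0$, each of $\mathbb P(N/n\ge p+u)$ and $\mathbb P(N/n\le p-u)$ is at most $e^{-2nu^2}$. For $0<u\le1$,*
$$\mathbb P(|N-np|>unp)\le2e^{-u^2np/3}.$$
*If $X_1,\dots,X_n$ are i.i.d. and centered, with $|X_1|\le2$ and variance $v^2>0$, then the distribution function of $(v\sqrt n)^{-1}\sum_iX_i$ is uniformly within $C/(v\sqrt n)$ of $\Phi$.*

**Lemma E.2 (Stahl, 2013).** *For symmetric matrices $f$ and $g$ of the same size, there is a non-negative measure $\mu$ on $[\lambda_{\min}(g),\lambda_{\max}(g)]$ such that $\operatorname{tr}e^{f+ug}=\int e^{uv}\,d\mu(v)$ for all real $u$.*

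**Lemma E.3 (Bickel and Freedman, 1981).** *Let the $T_i$ be i.i.d. in $\mathbb R^d$ with covariance matrix $\Sigma$. As $m,t\to\infty$, the conditional law of $\sqrt m(\bar T_m^*-\bar T_t)$ converges weakly to $N(0,\Sigma)$ almost surely. Consequently, if $m/t\to r>0$, then unconditionally $\sqrt t(\bar T_m^*-\vartheta)\Rightarrow N(0,(1+1/r)\Sigma)$.*
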